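# On the size of solution-containing ellipsoids in semidefinite programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study ellipsoids that enclose the values of $r$ linear functions over a localization of the optimal set of a semidefinite program. Unless the $k$-clique problem has a randomized fixed-parameter algorithm, the smallest size of such an ellipsoid of prescribed shape cannot be approximated in polynomial time within $r^{1/3-\gamma}$ for any $\gamma>0$, even for inputs of length at most $r^{\log r}$. For linear programs of the same length the factor $O(r^{1/4}\sqrt{\log r})$ is attainable. Under this hypothesis the semidefinite problem is therefore harder by a power of $r$. For any localization given with a strictly feasible point and an enclosing ball, we also compute in polynomial time one ellipsoid whose width in every direction is within a factor $\sqrt{(1+\eta)r}$ of the true width, for any $\eta>0$. The factor $\sqrt r$ cannot be reduced.

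*Keywords:* Semidefinite programming; Containing ellipsoids; Norm maximization; Hardness of approximation

## 1. Introduction

An ellipsoid known to contain all optimal solutions gives bounds on the optimal variables before the program has been solved. The first such ellipsoids were tied to analytic centers and to particular interior point methods [20,25]. Choi and Goldfarb [7] obtained one from an arbitrary primal–dual feasible pair. Litvinchev [15] reduced its size by maximizing a convex quadratic function over a *localization*, that is, a set known to contain the optimal set. He evaluated this maximum for a simplex and pointed out that other constraints of the program may be used as well. This raises the question of how small the ellipsoid can be made in polynomial time when all constraints are used.

If the quadratic function is a sum of $r$ squares, the best size can be approximated within $O(\sqrt{r/\log r})$, and no better order is possible for localizations given by an oracle [6]. For explicit polytopes the problem is NP-hard [4], admits no constant factor unless $\mathrm P=\mathrm{NP}$ [5], and is W[1]-hard in the dimension [13]. Further hardness results concern sections of the cross-polytope [2] and linear images of the set of density matrices [11]. To our knowledge, it has not been shown that semidefinite constraints make the problem harder than linear ones.

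Our main result, Theorem 1, shows that they do, provided that $k$-clique has no randomized fixed-parameter algorithm. A localization with $n$ linear inequalities admits the factor $3(r\ln n)^{1/4}$. For semidefinite localizations the factor $r^{1/3-\gamma}$ is unattainable, already for inputs of length at most $r^{\log r}$. On the positive side, we show that the rounding guarantees of John's ellipsoid [12] can be obtained in polynomial time for every bounded, strictly feasible semidefinite localization and for its projections.

The lower bound is in terms of $r$; the hard localizations have many more than $r$ variables. The best exponent for semidefinite programs is left between $1/3$ and $1/2$. Our positive results solve an auxiliary program larger than the original one and are not proposed as cheap tests.

Section 2 fixes the notation and lists the known results we use. The ellipsoid that serves all directions is derived in Section 3, and the lower bound is proved in Section 4. The bound for linear programs, which we need for comparison, is derived in the Appendix.

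## 2. Definitions and notation

Consider the program
$$\min\{\langle C,X\rangle \mid \mathcal AX=b,\ X\succeq0\}.$$
Let $\bar X$ and $\bar Z$ be a strictly feasible primal solution and dual slack, and put $\Delta=\langle\bar Z,\bar X\rangle$. On the feasible set $\langle\bar Z,X\rangle$ differs from the objective by a constant. Hence, for $\Delta'>\Delta$, the compact set
$$\{X\succeq0\mid \mathcal AX=b,\ \langle\bar Z,X\rangle\le\Delta'\}$$
is a localization. After elimination of the equations it takes the form
$$W=\{w\in\mathbb R^d\mid L(w)\succeq0\},\qquad L(w)=L_0+\sum_{i=1}^d w_iL_i, \tag{1}$$
with symmetric matrices $L_i$ of order $n$. Linear programming corresponds to diagonal $L_i$. Conversely, every set (1) is the optimal set of a semidefinite program with zero objective.

For a matrix $B$ with $r$ rows and a point $\bar w\in W$, put
$$\varepsilon(B,W)=\max_{w\in W}\|B(w-\bar w)\|. \tag{2}$$
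This is the smallest $\varepsilon$ for which the possibly unbounded ellipsoid $\{w\mid\|B(w-\bar w)\|\le\varepsilon\}$ contains $W$. The size studied in [15] is (2) for a diagonal scaling of the variables of a linear program. The diameter and the circumradius of $BW$ are within a factor 2 of (2).

All data are rational. We call the input *regular* if it includes a point $w^0$ with $L(w^0)\succ0$ and a ball containing $W$. An algorithm *approximates the size within $\alpha$* if it returns a number between $\varepsilon(B,W)$ and $\alpha\,\varepsilon(B,W)$, with probability at least $2/3$ if it is randomized. We write $\log$ for the binary logarithm, $\|\cdot\|$ for the Euclidean and spectral norms, and $\omega(G)$ for the clique number of a simple graph $G$ with vertex set $V$.

The lower bound rests on the randomized form of $\mathrm{FPT}\ne\mathrm W[1]$.

**Hypothesis (H).** No bounded-error randomized algorithm decides whether $\omega(G)\ge k$ in time $f(k)|V|^{O(1)}$ with $f$ computable.

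We use five known results.

**(F1)** (Lin [14].) Under (H), for every fixed $\theta\in(0,1)$, no such algorithm distinguishes $\omega(G)\ge k$ from $\omega(G)\le\theta k$.

**(F2)** (Restricted isometry [8, Chapter 9].) There is an absolute integer constant $C_0$ with the following property. Let $2\le K\le|V|$ and $m\ge C_0K\log|V|$, and choose $c(\sigma)\in\{\pm1\}^m$, $\sigma\in V$, independently and uniformly. With probability at least $0.99$, every $z\in\mathbb R^V$ with at most $K$ nonzero entries satisfies
$$\tfrac12\|z\|^2\le\frac1m\Big\|\sum_\sigma z_\sigma c(\sigma)\Big\|^2\le\tfrac32\|z\|^2. \tag{3}$$

**(F3)** (Bonami's inequality [18, Chapter 9].) For $f:\{\pm1\}^N\to\mathbb R$ and $0<\lambda\le1$, the Fourier coefficients satisfy $\sum_T\lambda^{|T|}\hat f(T)^2\le\|f\|_{1+\lambda}^2$. The norm is taken with respect to the uniform probability measure.

**(F4)** (Matrix Gaussian series [21, Theorem 4.1.1].) Let $A_j$ be square matrices of order $n$ with $\sum A_jA_j^T\preceq vI$ and $\sum A_j^TA_j\preceq vI$. For independent standard normal $g_j$ we have $\mathbb E\|\sum g_jA_j\|\le\sqrt{2v\ln(2n)}$.

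**(F5)** (Chevet's inequality for random signs [22, Theorem 8.7.1].) Let $\Xi$ be an $r\times D$ matrix of independent uniform signs, $g$ a standard normal vector, and $Y\subset\mathbb R^D$ a bounded set. With an absolute constant $C_1$,
$$\mathbb E\sup_{y\in Y}\|\Xi y\|\le C_1\Big(\sqrt r\,\sup_{y\in Y}\|y\|+\mathbb E\sup_{y\in Y}g^Ty\Big).$$

## 3. A solution-containing ellipsoid for all directions

Let $\mathcal M$ be the set of pairs $(\mu,\Sigma)$ satisfying
$$L(\mu)\succeq0,\qquad\Sigma\succeq0,\qquad L(\mu)\otimes L(\mu)+\sum_{i,j=1}^d\Sigma_{ij}\,L_i\otimes L_j\succeq0. \tag{4}$$
The mean and covariance of any distribution on $W$ satisfy (4). In particular, $(w,0)\in\mathcal M$ for $w\in W$. In the variables $\mu$ and $\Sigma+\mu\mu^T$ these conditions can be written as linear matrix inequalities, and we take convex combinations in those variables. The last condition is the Kronecker product constraint of Anstreicher [1].

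For $v\in\mathbb R^r$ let $v^-$ and $v^+$ be the minimum and the maximum of $v^TBw$ over $W$.

**Proposition 1.** *Let the input be regular, $\operatorname{rank}B=r$ and $0<\eta\le1$. In time polynomial in the input length and $\log(1/\eta)$ one can compute an ellipsoid $E\supseteq BW$ with center $\bar y\in BW$ such that, for every $v\in\mathbb R^r$,*
$$\Big(\max_{y\in E}v^T(y-\bar y)\Big)^2\le(1+\eta)\,r\,(v^+-v^T\bar y)(v^T\bar y-v^-). \tag{5}$$
*In particular, the width of $E$ in every direction is at most $\sqrt{(1+\eta)r}$ times the width of $BW$.*

**Proof.** By strict feasibility and semidefinite duality, there are $U^+,U^-\succeq0$ such that, identically in $w$,
$$v^+-v^TBw=\langle U^+,L(w)\rangle,\qquad v^TBw-v^-=\langle U^-,L(w)\rangle .$$
Taking the inner product of the last matrix in (4) with $U^+\otimes U^-$ gives
$$v^TB\Sigma B^Tv\le(v^+-v^TB\mu)(v^TB\mu-v^-)\quad\text{on }\mathcal M. \tag{6}$$

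The same argument with $B=I$ bounds $\mathcal M$ in terms of the enclosing ball. Moreover, $(w^0,\tau I)$ is strictly feasible for a rational $\tau>0$ of polynomial length. The function $\det(B\Sigma B^T)^{1/r}$ is concave and nonnegative on $\mathcal M$. The ellipsoid method [10] therefore finds in polynomial time a point $(\mu,\Sigma)\in\mathcal M$ at which $\det(B\Sigma B^T)$ is at least $1-\zeta$ times its maximum, where $\zeta=\eta^2/16$. Put $\Omega=B\Sigma B^T$ and $\bar y=B\mu$.

Let $w\in W$ and $s=(Bw-\bar y)^T\Omega^{-1}(Bw-\bar y)$. Combining $(\mu,\Sigma)$ and $(w,0)$ with weights $1-\lambda$ and $\lambda$ gives a point of $\mathcal M$ with covariance $(1-\lambda)\big(\Sigma+\lambda(w-\mu)(w-\mu)^T\big)$. Comparing determinants, we obtain
$$(1-\zeta)(1-\lambda)^r(1+\lambda s)\le1 .$$
For $\lambda=\eta/(4r)$ this yields
$$s\le\frac{r+\zeta/\lambda}{1-\zeta-\lambda r}=r\,\frac{1+\eta/4}{1-\eta/4-\eta^2/16}\le(1+\eta)r .$$
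Thus $E=\{y\mid(y-\bar y)^T\Omega^{-1}(y-\bar y)\le(1+\eta)r\}$ contains $BW$, and (5) follows from (6). The statement on widths follows from the arithmetic–geometric mean inequality. $\square$

The factor $\sqrt r$ is best possible. Suppose that $\{y\mid(y-\bar y)^T\Omega^{-1}(y-\bar y)\le1\}$ contains $[-1,1]^r$. Averaging over the vertices gives $\operatorname{tr}\Omega^{-1}\le1$, so $\operatorname{tr}\Omega\ge r^2$ and some $\Omega_{ii}\ge r$.

Since $v^+-v^T\bar y\le\max_{y\in E}v^T(y-\bar y)$, inequality (5) also shows that $E$, shrunk about its center by $(1+\eta)r$, lies in $BW$. Hence $E$ is a two-sided approximation in the sense of [20], with a ratio independent of $n$.

The determinant argument is John's [12], applied to $\mathcal M$ in place of the distributions on $W$. For polytopes, a determinant program with the same product constraints was studied by Mittal and Hanasusanto [16], who compared its volume with that of the dilated inscribed ellipsoid. Roundings that depend on the symmetry of the body, and their computation for polytopes, are treated in [24]. The general oracle procedure of [10, Section 4.6] guarantees widths only within a factor of order $r$.

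## 4. A lower bound for ellipsoids of prescribed shape

By Proposition A1, the size (2) can be approximated much better than within $\sqrt r$ when $W$ is a polytope with few facets. We now limit the improvement possible for the general sets (1).

From a graph we construct two sets in the same space. The first is a polyhedral set, which contains only short vectors unless the graph has a large clique. The second is semidefinite and has small mean width. Their intersection has both properties, so it can be projected to a low dimension without lengthening the short vectors.

Fix $\theta\in(0,1/3)$ and let $(G,k)$ be given. Let $K$ be the least positive even integer with $2^{K^4}\ge|V|$, and put
$$m=C_0K^5,\qquad u=K^2,\qquad M=K^3,\qquad q=ku,\qquad D=m^q .$$
"For large $K$" means for $K$ above a computable function of $k$, with $\theta$ fixed.

Assume that the words $c(\sigma)\in\{\pm1\}^m$ satisfy (3). Taking $z$ to be the difference of two unit coordinate vectors shows that distinct words agree in at most $3m/4$ positions. Now let $z\in\mathbb R^V$ be arbitrary. Sort its entries by decreasing modulus and cut them into blocks of length $K$. The Euclidean norm of each block after the first is at most $K^{-1/2}$ times the $\ell_1$-norm of the preceding block. Summing over the blocks and squaring gives
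$$\frac1m\Big\|\sum_\sigma z_\sigma c(\sigma)\Big\|^2\le3\|z\|^2+\frac3K\|z\|_1^2 . \tag{7}$$

The polytope consists of local distributions in the manner of Sherali and Adams [19]. Introduce *labels* $\sigma_1,\dots,\sigma_k\in V$ and *bits* $\beta_{ij}\in\{\pm1\}$, where $i\le k$ and $j\le m$. A *window* is a set of these variables containing at most two labels and, for each $i$, at most $6M$ bits $\beta_{ij}$. An assignment to a window is *admissible* if

- its labels, when there are two, are adjacent in $G$;
- $\beta_{ij}=c(\sigma_i)_j$ whenever both $\sigma_i$ and $\beta_{ij}$ belong to the window.

A point $\nu$ of the polytope $\mathcal P$ specifies a nonnegative measure on the admissible assignments of each window. The measure of a smaller window must be the marginal of that of any larger one, and the common total mass must be at most 1.

For an index $\mathbf j=(j_{is})_{i\le k,\,s\le u}\in\{1,\dots,m\}^q$ define
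$$y_{\mathbf j}(\nu)=D^{-1/2}\int\prod_{i,s}\beta_{i,j_{is}}\,d\nu .$$
This is a linear map from $\mathcal P$ to $\mathbb R^D$. A clique $\sigma_1,\dots,\sigma_k$ gives a point of $\mathcal P$ whose image is the unit vector $y^*$ with entries
$$y^*_{\mathbf j}=D^{-1/2}\prod_{i,s}c(\sigma_i)_{j_{is}} . \tag{8}$$

**Proposition 2.** *Suppose that (3) holds and $\omega(G)\le\theta k$. Then, for large $K$, every $\nu\in\mathcal P$ satisfies $\|y(\nu)\|\le K^{-(1/2-\theta)q}$.*

**Proof.** By scaling we may assume that $\nu$ has mass 1. We write $P$ for probabilities computed within a window; they do not depend on the window used.

For each $i$ choose a sequence $J_i$ of $M$ independent uniform positions in $\{1,\dots,m\}$. Let $a_i\in\{\pm1\}^M$ be the bits $\beta_{ij}$ at these positions, and write $J=(J_1,\dots,J_k)$ and $a=(a_1,\dots,a_k)$. Let $T=(T_1,\dots,T_k)$ consist of independent uniform $u$-element subsets of $\{1,\dots,M\}$, and let $a_T$ be the product of the $q$ entries of $a$ selected by $T$. The selected positions are independent and uniform, so
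$$\|y(\nu)\|^2=\mathbb E_{J,T}\Big(\sum_aP(a)\,a_T\Big)^2 . \tag{9}$$
For $a$ with $P(a)>0$ put
$$H(a)=\{i\mid P(a_i\mid a_1,\dots,a_{i-1})>K^{2q}2^{-M}\}.$$
We shall show that $H(a)$ is rarely large, and then estimate the terms of (9) in which it is small.

*Step 1. Indices in $H(a)$ have their labels in short lists.* Fix $i$, the sequences $J_1,\dots,J_{i-1}$, and values $a_1,\dots,a_{i-1}$ of positive probability. The conditional distribution of $\sigma_i$ given these values does not depend on $J_i$. Let $\Lambda_i$ be the set of vertices whose conditional probability exceeds $2^{-M}$, and let $z$ be the restriction of the conditional distribution to $V\setminus\Lambda_i$. Then $|\Lambda_i|<2^M$ and $\|z\|^2\le2^{-M}$.

Partition $V$ into cells according to the values of $c(\sigma)$ at the first $s$ positions of $J_i$, and put
$$\Phi_s=2^s\,\mathbb E_{J_i}\sum_{\text{cells }F}z(F)^2 .$$
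The next position $j$ splits $F$ into $F^+$ and $F^-$, with
$$2\big(z(F^+)^2+z(F^-)^2\big)=z(F)^2+\Big(\sum_{\sigma\in F}z_\sigma c(\sigma)_j\Big)^2 .$$
Averaging over $j$ and applying (7) in each cell gives
$$\Phi_{s+1}\le(1+3/K)\Phi_s+3\cdot2^s\|z\|^2 .$$
Since $\Phi_0\le1$ and $M/K=u$, we obtain $\Phi_M\le4e^{3u}$.

By admissibility, $a_i$ records the final cell of $\sigma_i$. At most $2^MK^{-2q}$ values of $a_i$ put $i$ into $H(a)$. By the Cauchy–Schwarz and Jensen inequalities, the expected $z$-mass of the corresponding cells is at most $(K^{-2q}\Phi_M)^{1/2}$. Averaging over the quantities fixed at the start gives
$$\mathbb E_J\,P\big(i\in H(a),\ \sigma_i\notin\Lambda_i\big)\le2e^{3u/2}K^{-q}. \tag{10}$$

*Step 2. Large sets $H(a)$ are rare.* Fix $J$ and $a$ with $P(a)>0$ and $|H(a)|>\theta k$. This fixes all the lists $\Lambda_i$. We claim that
$$\sum_{i\in H(a)}P(\sigma_i\notin\Lambda_i\mid a)\ge\tfrac12 . \tag{11}$$

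Since $2^{2M}(3/4)^{5M}<1$, for each $i$ there are at most $5M$ positions on which the words $c(\sigma)$, $\sigma\in\Lambda_i$, are pairwise different. Add the corresponding bits to those selected by $J$. The result has at most $6M$ bits for each $i$, so it is still a window.

If (11) fails, then by averaging it also fails conditionally on some assignment $a'$ of all these bits that extends $a$ and has positive probability. At most one vertex of $\Lambda_i$ is compatible with $a'$. Hence for every $i\in H(a)$ there is a vertex $\sigma_i^*$ with $P(\sigma_i=\sigma_i^*\mid a')>1/2$.

For distinct $i,i'\in H(a)$, the events $\sigma_i=\sigma^*_i$ and $\sigma_{i'}=\sigma^*_{i'}$ then occur together with positive probability in the window containing both labels and these bits. So $\sigma_i^*$ and $\sigma_{i'}^*$ are adjacent. We have found a clique with more than $\theta k$ vertices, a contradiction. This proves (11).

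From (10) and (11),
$$\mathbb E_J\,P\big(|H(a)|>\theta k\big)\le4k\,e^{3u/2}K^{-q}.$$
The part of $\sum_aP(a)a_T$ with $|H(a)|>\theta k$ is bounded in modulus by $P(|H(a)|>\theta k)\le1$. Its root mean square over $J$ and $T$ is therefore at most
$$2\sqrt k\,e^uK^{-q/2}. \tag{12}$$

*Step 3. The remaining terms.* Fix $J$, a set $H$ with $|H|\le\theta k$, and the subsets $T_i$ for $i\in H$. Put $k'=k-|H|$ and define a function on $\{\pm1\}^{k'M}$ by
$$f\big((a_i)_{i\notin H}\big)=2^{k'M}\sum_{(a_i)_{i\in H}:\ H(a)=H}P(a)\prod_{i\in H}\prod_{s\in T_i}(a_i)_s .$$
Clearly $\|f\|_1\le1$.

To bound $\|f\|_\infty$, write $P(a)$ as the product of the factors $P(a_i\mid a_1,\dots,a_{i-1})$. Each factor with $i\notin H$ is at most $K^{2q}2^{-M}$. The product of the other factors has sum at most 1, as is seen by summing over $a_i$, $i\in H$, in decreasing order of $i$. Thus $\|f\|_\infty\le K^{2qk}$.

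For $\lambda=1/(2k\log K)$ it follows that $\|f\|_{1+\lambda}^2\le K^{4qk\lambda}=4^q$. The part of $\sum_aP(a)a_T$ with $H(a)=H$ is the Fourier coefficient of $f$ at $(T_i)_{i\notin H}$, which has degree $uk'$. There are $\binom Mu^{k'}\ge K^{uk'}$ such coefficients. By (F3), their mean square is at most
$$4^q\lambda^{-uk'}K^{-uk'}\le(8k\log K)^qK^{-(1-\theta)q}. \tag{13}$$

There are at most $2^k$ sets $H$. Combining (9), (12) and (13) by the triangle inequality gives
$$\|y(\nu)\|\le2^k(8k\log K)^{q/2}K^{-(1-\theta)q/2}+2\sqrt k\,e^uK^{-q/2},$$
which is at most $K^{-(1/2-\theta)q}$ for large $K$. $\square$

Step 1 is a collision estimate of the kind familiar from hashing. The use of (F3) in Step 3 follows its use in one-way communication bounds, for example in [9].

We turn to the semidefinite set. Put
$$N=km,\qquad h=q/2,\qquad p=\lfloor K^4/\log N\rfloor .$$
For large $K$ we have $q\le p\le N$. Identify the coordinates of $\mathbb R^N$ with the pairs $(i,j)$, and let $\Pi_p$ be the orthogonal projector of $(\mathbb R^N)^{\otimes p}$ onto the symmetric tensors.

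An index $\mathbf j$ lists $q$ pairs $(i,j_{is})$ in a fixed order. Let $E_{\mathbf j}$ be the matrix unit of order $N^h$ whose row is given by the first $h$ pairs and whose column is given by the last $h$. For symmetric $Q$ of order $N^p$ define
$$A_{\mathbf j}=\Pi_p(E_{\mathbf j}\otimes I)\Pi_p,\qquad\tilde y_{\mathbf j}(Q)=k^h\operatorname{tr}(A_{\mathbf j}Q),$$
and let $\mathcal Q=\{Q\succeq0\mid\operatorname{tr}Q\le1\}$.

If $\varphi=N^{-1/2}(c(\sigma_1),\dots,c(\sigma_k))$, then $Q=(\varphi\varphi^T)^{\otimes p}$ belongs to $\mathcal Q$, and $\tilde y(Q)$ is the vector (8).

**Proposition 3.** *For large $K$ and a standard normal $g\in\mathbb R^D$,*
$$\mathbb E\max_{Q\in\mathcal Q}g^T\tilde y(Q)\le K^{(1/4+\theta)q}.$$

**Proof.** The maximum is at most $k^h\|\sum g_{\mathbf j}A_{\mathbf j}\|$. Let $F_{1s}$ exchange the tensor factors 1 and $s$. Then
$$\Pi_p=\frac1p\Big(I+\sum_{s=2}^pF_{1s}\Big)(I\otimes\Pi_{p-1}).$$
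The partial trace of $F_{1s}$ over the first factor is the identity, so that of $\Pi_p$ is $\frac{N+p-1}p\Pi_{p-1}$. Iterating, the partial trace of $\Pi_p$ over the first $h$ factors is $v\,\Pi_{p-h}$, where
$$v=\prod_{s=p-h+1}^p\frac{N+s-1}s\le(4N/p)^h .$$
The $E_{\mathbf j}$ are distinct matrix units. Extending the sum to all matrix units $E_{\alpha\beta}$ of order $N^h$, we get
$$\sum_{\mathbf j}A_{\mathbf j}A_{\mathbf j}^T\preceq\Pi_p\Big(\sum_{\alpha,\beta}(E_{\alpha\beta}\otimes I)\Pi_p(E_{\beta\alpha}\otimes I)\Big)\Pi_p=v\,\Pi_p(I\otimes\Pi_{p-h})\Pi_p\preceq vI .$$
The same bound holds for $\sum A_{\mathbf j}^TA_{\mathbf j}$. By (F4), the expectation is at most
$$k^{q/2}(4N/p)^{q/4}\sqrt{2\ln(2N^p)} .$$
Since $4N/p=O(kK\log N)$ and $N^p\le2^{K^4}$, the assertion follows. $\square$

Bounding a random tensor by a matrix acting on high symmetric powers is an idea from [3,23]. Here it is used to lower the dimension of a hard instance.

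**Theorem 1.** *Assume (H) and let $0<\gamma<1/3$. No randomized polynomial-time algorithm approximates $\varepsilon(B,W)$ within $r^{1/3-\gamma}$, where $r$ is the number of rows of $B$. This holds even for regular inputs of length at most $r^{\log r}$ in which $W$ is defined by linear inequalities and one constraint $Q\succeq0$.*

**Proof.** Suppose that such an algorithm exists. By taking the median of several runs, we may assume that it fails with probability at most $0.01$. Put $\theta=\gamma$ and let $(G,k)$ be an instance of the problem in (F1). If $K$ is not large, then $|V|$ is bounded by a computable function of $k$, and we use enumeration.

Otherwise choose the words $c(\sigma)$ at random. By (F2), condition (3) holds with probability at least $0.99$. Define
$$W=\big\{(\nu,Q)\in\mathcal P\times\mathcal Q\ \big|\ |y_{\mathbf j}(\nu)-\tilde y_{\mathbf j}(Q)|\le D^{-1/2}K^{-q}\ \text{ for all }\mathbf j\big\}.$$
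Put $r=K^{3q/2}$, choose a random $r\times D$ sign matrix $\Xi$, and set
$$B(\nu,Q)=\Xi\,\tilde y(Q),\qquad\bar w=0 .$$

We first check the format and the length of this input. Since $q$ is even, all data are rational. Linear programming finds the linear hull of $\mathcal P$ and a relative interior point $\nu^0$. We use a subset of the entries of $\nu$ as coordinates on this hull and discard the inequalities that vanish identically on it. All coordinates of points of $W$ then lie in $[-1,1]$. Moreover, $(\tau\nu^0,\tau I)$ is strictly feasible for a small rational $\tau>0$ of polynomial length. So the input is regular.

The polytope $\mathcal P$ has at most $|V|^2\,2^{O(kK^3\log K)}$ variables. For large $K$, the numbers $N^p$, $D$ and $r$ are at most $2^{K^4}$. The input is therefore constructed in time $2^{O(K^4)}=|V|^{O(1)}$, with absolute constants in the exponents. As $\log r=\frac32kK^2\log K$, its length is at most $r^{\log r}$ for large $K$.

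Suppose that $\omega(G)\ge k$. Then $W$ contains a point with $\tilde y(Q)=y^*$, the unit vector (8). The quantity $\|\Xi y^*\|^2$ has mean $r$ and variance at most $2r$. By Chebyshev's inequality, with probability at least $0.99$,
$$\varepsilon(B,W)\ge\tfrac12\,r^{1/2}. \tag{14}$$

Suppose now that $\omega(G)\le\theta k$ and (3) holds. Let $Y=\{\tilde y(Q)\mid(\nu,Q)\in W\}$. This set does not depend on $\Xi$. By Proposition 2 and the definition of $W$, its elements have norm at most
$$K^{-(1/2-\theta)q}+K^{-q}\le2K^{-(1/2-\theta)q}.$$
Since $\sqrt r=K^{3q/4}$, Proposition 3 and (F5) give
$$\mathbb E\,\varepsilon(B,W)\le3C_1K^{(1/4+\theta)q}=3C_1r^{1/6+2\theta/3}.$$
By Markov's inequality, with probability at least $0.99$,
$$\varepsilon(B,W)\le300\,C_1r^{1/6+2\gamma/3}. \tag{15}$$

Under (14), a successful run of the algorithm returns at least $\frac12r^{1/2}$. Under (15), it returns at most $300\,C_1r^{1/2-\gamma/3}$, which is smaller for large $K$. We have thus distinguished the two cases with probability at least $0.97$ in time $f(k)|V|^{O(1)}$, contrary to (F1). $\square$

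The theorem applies equally to the diameter and the circumradius of $BW$. Since $W$ is itself an optimal set, the loss cannot be avoided by choosing another localization or another center.

For linear programs of length at most $r^{\log r}$, Proposition A1 gives the factor $3r^{1/4}\sqrt{\log r}$. Under (H), the factors attainable for linear and for semidefinite programs on such inputs therefore differ by $r^{1/12-\gamma}$ for every $\gamma>0$, and one semidefinite block is enough to cause the difference. We do not know whether the exponent $1/3$ is attainable for all sets (1), or whether the lower bound persists when the input length is bounded by a fixed power of $r$.

## Appendix

We derive the bound for linear programs used in the comparison above. The proof combines conditioning on one constraint, as in [19], with the random sign argument of Nemirovski, Roos and Terlaky [17].

**Proposition A1.** *Let the input be regular and the matrices $L_i$ diagonal, and put*
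$$\hat\varepsilon^{\,2}=\max_{(\mu,\Sigma)\in\mathcal M}\big\{\|B(\mu-\bar w)\|^2+\operatorname{tr}(B\Sigma B^T)\big\}.$$
*Then, with $\varepsilon=\varepsilon(B,W)$,*
$$\varepsilon^2\le\hat\varepsilon^{\,2}\le\big(1+4\sqrt{2r\ln n}\big)\varepsilon^2 .$$
*Consequently the size can be approximated within $3(r\ln n)^{1/4}$ in deterministic polynomial time.*

**Proof.** We may assume $B\ne0$, so that $\varepsilon>0$. The first inequality holds because $(w,0)\in\mathcal M$ for $w\in W$.

For the second, mixing with $(w^0,0)$ and passing to the limit shows that it suffices to treat points with $L(\mu)\succ0$. Dividing each constraint by its slack at $\mu$, write
$$W=\{\mu+z\mid1+a_i^Tz\ge0,\ i=1,\dots,n\}.$$
Every such $z$ satisfies $\|Bz\|\le2\varepsilon$. The last condition in (4) reads $1+a_i^T\Sigma a_j\ge0$ for all $i,j$. Thus $\mu+\Sigma a_j\in W$, and $\|B\Sigma a_j\|\le2\varepsilon$ for every $j$.

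After a rotation of $\mathbb R^r$, the matrix $\Omega=B\Sigma B^T$ is diagonal. For a uniform $\xi\in\{\pm1\}^r$, each $a_i^T\Sigma B^T\xi$ is a sum of independent signs whose coefficient vector has norm at most $2\varepsilon$. Hence
$$\mathbb E\max_i\big(-a_i^T\Sigma B^T\xi\big)\le\kappa,\qquad\kappa=2\varepsilon\sqrt{2\ln n}.$$
For some $\xi$ we therefore have $\mu+\kappa^{-1}\Sigma B^T\xi\in W$, and so $\|\Omega\xi\|\le2\varepsilon\kappa$. As $\Omega$ is diagonal,
$$\operatorname{tr}\Omega\le\sqrt r\,\|\Omega\xi\|\le4\varepsilon^2\sqrt{2r\ln n}.$$
Together with $\|B(\mu-\bar w)\|\le\varepsilon$, this proves the second inequality.

The objective defining $\hat\varepsilon^{\,2}$ is affine in $\mu$ and $\Sigma+\mu\mu^T$. It can therefore be maximized to any fixed relative accuracy in polynomial time, as in Proposition 1. Since $W$ is bounded, $n\ge2$ and $1+4\sqrt{2r\ln n}<7\sqrt{r\ln n}$, which leaves room for the numerical error. $\square$
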